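\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal P}
\newcommand{\V}{\mathbf V}
\newcommand{\Vh}{\widehat{\mathbf V}}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\1}{\mathbf 1}
\newcommand{\T}{\top}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Se}{S_{\mathrm{est}}}
\newcommand{\Sd}{S_{\mathrm{dir}}}
\newcommand{\Sm}{S_{\mathrm{mean}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf Limits of Adaptation in Bandable Long-Run Covariance Matrix Estimation for Mean-shift Gaussian Time Series}
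\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tuning of a tapered difference-based long-run covariance estimator depends on three unknown exponents: the decay of serial dependence, the decay of the matrix away from its diagonal, and the smoothness of the mean. For Gaussian noise, operator-norm loss and a dimension $p\ge n$ that is polynomial in the sample size $n$, we determine which polynomial rates a single estimator can attain simultaneously when the exponents lie in compact ranges and the classes have a known radius. The criterion is explicit, involves only pairs of classes, and is sharp up to a factor of at most $\sqrt{\log n}$. For one class we obtain the minimax rate, which improves the tapering bound of Liu, Song and Feng (2026) by a power of $n$ unless the mean term dominates that bound. A union of two classes can be polynomially harder than either of them. If the autocovariances decay in operator norm, adaptation is free under a constant mean, but it can be destroyed by trends too smooth to change any of the individual minimax rates. If they decay only entrywise, adaptation can fail even under a constant mean.
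\end{abstract}

\section{Introduction}

Suppose that we observe $\bm X_t=\bm\mu_t+\bm Z_t\in\R^p$ for $t=1,\ldots,n$, where the mean path is unknown and the noise is centered and stationary. Tests for breaks and confidence bands for trends are calibrated by the long-run covariance matrix
\[
\V:=\sum_{h\in\mathbb Z}\Gam_h,\qquad \Gam_h:=\E(\bm Z_0\bm Z_h^\T).
\]
In fixed dimension, $\V$ is estimated by lag-window methods when the mean is constant \citep{newey1987,andrews1991}, and by their difference-based versions when it is not \citep{chan2022}.

\citet{liu2026} carried the difference-based estimator to high dimensions. They proved a max-norm rate $a_n$ that displays the contribution of the mean. When $\V$ is bandable with exponent $\nu$, they deduced the operator-norm rate $a_n^{\nu/(\nu+1)}$ for tapering. Their rates use tuning parameters that depend on the unknown regularity. In practice they fix the lag bandwidth by a formula and choose the taper width by validation. They give no lower bound and no guarantee for the data-driven choice. Related work includes the entrywise robust estimator of \citet{li2024} and the thresholded spectral density estimator of \citet{sun2018}.

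For an ordinary covariance matrix these questions are settled. \citet{cai2010} improved the banding rate of \citet{bickel2008} to the minimax rate. \citet{caiyuan2012} attained that rate without knowing $\nu$, and a recent preprint attains it by selecting the width of the taper \citep{adaptive2026}. One might therefore expect that a good selector of the two bandwidths would do as well for $\V$ as an oracle.

This paper shows exactly when that expectation is right, for Gaussian noise and polynomially growing $p\ge n$. We index the classes by $\theta=(q,\nu,\beta)$, where $q$ measures the decay of the autocovariances and $\beta$ the smoothness of the mean. We find an explicit function $S$ with the following property. Over compact parameter ranges, and up to a factor of at most $\sqrt{\log n}$, one estimator attains the rates $n^{-1/s(\theta)}$ for all $\theta\in\Theta$ if and only if
\begin{equation}\label{eq:criterion}
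\max\{s(\theta),s(\theta')\}\ge S(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
The diagonal $S(\theta,\theta)$ gives the minimax rate. The off-diagonal values can be strictly larger than both diagonal ones. For instance, let the autocovariances decay in operator norm and let $\beta=1/2$ be known. The trend then changes no minimax rate with $q\ge1$. Yet the minimax rates can be attained adaptively on all compact ranges with $q\ge q_*$ only if $q_*\ge2$.

The obstruction arises because bandability is imposed on $\V$ and not on each autocovariance. White noise with covariance $\I+\epsilon\bm v\bm v^\T$ has the same law as a slowly varying random trend plus a stationary process whose long-run covariance is $\I$. The first description has a wide band and no serial dependence. The second has a diagonal target and persistent dependence. Each class thus supplies one half of a perturbation that neither could contain alone.

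Several ideas come from earlier work. \citet{cailow2005} showed that adaptation for linear functionals is governed by between-class moduli and may cost a power of $n$. \citet{liugao2019} found a failure of joint adaptation in contaminated density estimation. Hiding variance in a random mean is the device of \citet{wang2008}. Our selector combines the ordering principle of \citet{lepski1990} with pairwise comparisons in the manner of \citet{devroye2001} and \citet{birge2006}, and validation across frequencies goes back at least to \citet{hurvich1985}. To our knowledge, the rates for bandable $\V$ under a varying mean, the two-class construction and the criterion \eqref{eq:criterion} are new.

Section~\ref{sec:method} defines the classes and estimators and states the results. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

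\section{Methods}\label{sec:method}

\subsection{Parameter classes}

Write $\norm{\cdot}_2$ for the operator or Euclidean norm and $\norm{\cdot}_{\max}$ for the largest absolute entry. Fix $M\ge2$, $A\ge1$ and $\gamma\in\{0,1\}$. Put $\norm{\cdot}_{(0)}=\norm{\cdot}_2$ and $\norm{\cdot}_{(1)}=\norm{\cdot}_{\max}$. Let $q,\nu>0$ and $\beta\in(0,1]\cup\{\infty\}$.

\begin{assumption}[Serial dependence]\label{ass:noise}
The process $\{\bm Z_t\}$ is centered, stationary and Gaussian, with
\[
\sum_h\norm{\Gam_h}_2\le M,\qquad \sum_h|h|^q\norm{\Gam_h}_{(\gamma)}\le M.
\]
\end{assumption}

\begin{assumption}[Bandable target]\label{ass:band}
The matrix $\V$ belongs to $\mathcal B(\nu,M)$, the set of symmetric matrices $\G$ such that $\max_r\sum_{r':|r-r'|>k}|G_{rr'}|\le Mk^{-\nu}$ for all integers $k\ge1$.
\end{assumption}

\begin{assumption}[Mean variation]\label{ass:mean}
For $1\le h<n$,
\[
\max_{r}\frac1n\sum_{t=h+1}^n\bigl(\mu_t^{(r)}-\mu_{t-h}^{(r)}\bigr)^2\le M(h/n)^{2\beta}.
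\]
For $\beta=\infty$ the right side is zero, so the mean is constant.
\end{assumption}

Let $\cP_\theta$, $\theta=(q,\nu,\beta)$, be the class of models satisfying these three assumptions.

\begin{remark}
Entrywise decay ($\gamma=1$) corresponds to the max-norm bias condition in the main text of \citet{liu2026}. The sufficient condition in their appendix is of operator-norm type ($\gamma=0$). For suitable $M$, Assumption~\ref{ass:mean} covers $\beta$-H\"older trends. When $\beta\le1/2$ it also covers a bounded number of bounded jumps, and paths of bounded total variation.
\end{remark}

Define $\lambda=\lambda(\theta):=(1+\gamma/\nu)/q$ and
\begin{equation}\label{eq:exponents}
\Se(\theta):=2+\lambda+\frac1\nu,\qquad
\Sd(\theta):=2+\lambda,\qquad
\Sm(\theta):=\lambda+\frac{1+\lambda+1/\nu}{2\beta}.
\end{equation}
These are sample-size exponents. Accuracy $\delta$ calls for a taper width $k=\delta^{-1/\nu}$ and a lag bandwidth $\ell=\delta^{-\lambda}$. The condition $n\ge\delta^{-\Se}$ reads $k\ell/n\le\delta^2$ and controls the noise in a $k\times k$ block. The condition $n\ge\delta^{-\Sd}$ reads $\ell/n\le\delta^2$ and controls the noise in one given direction. The condition $n\ge\delta^{-\Sm}$ controls the bias $k\ell(\ell/n)^{2\beta}$ caused by the mean.

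With $\theta\wedge\theta'$ denoting the coordinatewise minimum, set
\begin{equation}\label{eq:S}
S(\theta,\theta'):=\max\bigl\{\Se(\theta),\ \Se(\theta'),\ \Sd(\theta\wedge\theta'),\ \Sm(\theta\wedge\theta')\bigr\},
\end{equation}
and $S^*(\theta):=S(\theta,\theta)=\max\{\Se(\theta),\Sm(\theta)\}$.

We call a set $\Theta$ \emph{regular} if $\Theta\subset[\underline c,\bar c]^2\times([\underline c,1]\cup\{\infty\})$ for some $0<\underline c<1<\bar c$. Parameters are always taken from such a set. Constants $c,C$ may depend on fixed quantities such as $M,A,\underline c,\bar c$, but not on $n$ or $p$. All statements hold for sufficiently large $n$, and estimators may be randomized.

\subsection{Difference-based estimation and tapering}

We use a difference-based pilot that is concentrated on one octave of frequencies. Choose a smooth even function $\varphi$, supported in $\{1\le|u|\le2\}$, with $\int\varphi=1$ and $\int u^j\varphi(u)\,du=0$ for $1\le j\le\lceil\bar c\rceil$. It exists because monomials are linearly independent on $[1,2]$. Put
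\[
\psi(u):=\frac{\varphi(u)}{2-2\cos u},\qquad K(x):=\int\psi(u)\cos(ux)\,du,
\]
with $\psi=0$ off the support of $\varphi$. Fix a nonzero smooth function $w$ with compact support in $(1/2,1)$, and let $w_t=w(t/n)$ and $H=\sum_tw_t^2\asymp n$. For an integer $1\le\ell\le n/2$, define
\begin{equation}\label{eq:pilot}
\Vh(\ell):=\frac1H\sum_{t,t'}w_tw_{t'}K\Bigl(\frac{t-t'}{\ell}\Bigr)\mathbf D_t\mathbf D_{t'}^\T,
\qquad \mathbf D_t:=\bm X_t-\bm X_{t-\ell}.
\end{equation}

Let $\mathcal U_k$ be the set of unit vectors supported on at most $2k$ consecutive coordinates. For symmetric $\G$, write $\norm{\G}_{[k]}:=\max_{\bm v\in\mathcal U_k}|\bm v^\T\G\bm v|$.

\begin{proposition}[Error in a fixed direction]\label{prop:direction}
Let $b_\theta(k,\ell):=k^\gamma\ell^{-q}+k\ell(\ell/n)^{2\beta}$. For every model in $\cP_\theta$, every $\bm v\in\mathcal U_k$ and every $z\ge1$, with probability at least $1-e^{-z}$,
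\[
\bigl|\bm v^\T\{\Vh(\ell)-\V\}\bm v\bigr|\le C\Bigl\{b_\theta(k,\ell)+\sqrt{z\ell/n}+z\ell/n\Bigr\}.
\]
\end{proposition}

Let $\mathbf W_k$ be the trapezoidal taper with entries $\min\{1,(2-|r-r'|/k)_+\}$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $n\le p\le n^A$. Put $\delta=n^{-1/S^*(\theta)}$, $k=\lceil\delta^{-1/\nu}\rceil$ and $\ell=\lceil\delta^{-\lambda}\rceil$. Then
\[
\sup_{\cP_\theta}\Prob\bigl(\norm{\mathbf W_k\circ\Vh(\ell)-\V}_2>C\delta\bigr)\le\frac1n,
\qquad
\inf_{\Vh}\sup_{\cP_\theta}\Prob\bigl(\norm{\Vh-\V}_2\ge c\delta\bigr)\ge\frac14.
\]
\end{theorem}

\begin{remark}
Take bias exponent $q$, a $\beta$-H\"older trend and the best bandwidths in Theorem~2.4 of \citet{liu2026}. Up to logarithms, their bound is $n^{-1/s}$ with $s=\max\{\Se+1/\nu,\Sm\}$, evaluated at $\gamma=1$. Under entrywise decay, the exponent of their mean term is therefore sharp, while the exponent of their stochastic term can be reduced by exactly $1/\nu$. Under operator-norm decay both can be reduced.
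\end{remark}

\subsection{Selection of tuning parameters}

The following lower bound applies to every estimator, and hence to every rule for selecting $k$ and $\ell$.

\begin{theorem}[Lower bound for two classes]\label{thm:pair}
Let $p\ge n$. For any $\theta$ and $\theta'$,
\[
\inf_{\Vh}\ \sup_{\cP_\theta\cup\cP_{\theta'}}\Prob\Bigl(\norm{\Vh-\V}_2\ge c\,n^{-1/S(\theta,\theta')}\Bigr)\ge\frac14.
\]
With $c/\log n$ in place of $c$, the bound remains true when the means in each class are restricted to bounded, coordinatewise H\"older trends of the corresponding order, without jumps.
\end{theorem}

We next construct a selector showing that there is no other polynomial obstruction. Two candidates need to be compared only in a direction where they disagree most. If the validation statistic is independent of that direction, the comparison costs $\Sd$ instead of $\Se$. We obtain near-independence by using the training bandwidths $\mathcal L^{\mathrm{tr}}=\{4^0,4^2,4^4,\ldots\}$ and the validation bandwidths $\mathcal L^{\mathrm{va}}=\{4^1,4^3,\ldots\}$.

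\begin{proposition}[Splitting by frequency]\label{prop:split}
For every model in $\cP_\theta$, the noise can be coupled with two copies $\bm Z^{\mathrm{tr}},\bm Z^{\mathrm{va}}$ of itself that are independent of each other and have the following property. For $\star\in\{\mathrm{tr},\mathrm{va}\}$, let $\Vh^\star(\ell)$ be \eqref{eq:pilot} computed from $\bm\mu_t+\bm Z^\star_t$. Then, for every integer $L\ge1$ and every $\ell\in\mathcal L^\star$ with $\ell\le n/2$,
\[
\max_{r,r'}\E\bigl|\Vh(\ell)_{rr'}-\Vh^\star(\ell)_{rr'}\bigr|\le C_L\,n(\ell/n)^L.
\]
\end{proposition}

Let $\Theta$ be regular and let $s:\Theta\to(0,\infty)$ be a bounded function satisfying \eqref{eq:criterion}. Given a constant $C_0$ and a factor $u_n\ge1$, the estimator $\Vh^{\mathrm{ad}}$ is defined in four steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Partition $\Theta$ into $N=O(\log^4n)$ cells on which each of $q,\nu,\beta,1/s$ varies by at most $1/\log n$, keeping $\beta=\infty$ in separate cells. If $\Theta$ is finite, use singletons. Pick a point $\theta_i=(q_i,\nu_i,\beta_i)$ in each cell and set
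\[
\delta_i=n^{-1/s(\theta_i)},\qquad \delta_{ij}=\max(\delta_i,\delta_j),\qquad
k_{ij}=\bigl\lceil\delta_{ij}^{-1/\min(\nu_i,\nu_j)}\bigr\rceil.
\]
Let $\ell_i$ be the least element of $\mathcal L^{\mathrm{tr}}$ that is at least $\delta_i^{-\lambda(\theta_i)}$. Let $\ell_{ij}$ be the least element of $\mathcal L^{\mathrm{va}}$ that is at least $\delta_{ij}^{-\lambda(\theta_i\wedge\theta_j)}$.

\item Draw one independent uniform variable $U$ on $[0,1]$. Obtain $\mathbf Y_i$ by replacing each entry $y$ of $\Vh(\ell_i)$ with $\lfloor npy+U\rfloor/(np)$. Define the candidate
\[
\Vh_i\in\arg\min\bigl\{\norm{\G-\mathbf Y_i}_{[k_{ii}]}:\G\in\mathcal B(\nu_i,e^AM)\bigr\}.
\]

\item Choose $\bm v_{ij}=\bm v_{ji}\in\mathcal U_{k_{ij}}$ to maximize $|\bm v^\T(\Vh_i-\Vh_j)\bm v|$.

\item Accept the index $i$ if
\begin{equation}\label{eq:accept}
\bigl|\bm v_{ij}^\T\{\Vh_i-\Vh(\ell_{ij})\}\bm v_{ij}\bigr|\le C_0u_n\delta_{ij}\qquad\text{for all }j.
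\end{equation}
Return an accepted candidate with the smallest $\delta_i$, or the zero matrix if none is accepted.
\end{enumerate}

Ties are broken by fixed measurable rules. The rounding in Step 2 ensures that the tiny coupling error in Proposition~\ref{prop:split} is unlikely to change the directions. Note that each pair of candidates has its own validation bandwidth.

\begin{theorem}[The attainable rates]\label{thm:adapt}
Let $n\le p\le n^A$, let $\Theta$ be regular, and let $s:\Theta\to(0,\infty)$ be bounded.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:criterion} fails, there is $\eta>0$ such that
\[
\inf_{\Vh}\sup_{\theta\in\Theta}\sup_{\cP_\theta}\Prob\Bigl(\norm{\Vh-\V}_2\ge n^{\eta}\,n^{-1/s(\theta)}\Bigr)\ge\frac14.
\]
\item If \eqref{eq:criterion} holds, $C_0$ is large enough and $u_n=\sqrt{\log n}$, then
\begin{equation}\label{eq:upper}
\sup_{\theta\in\Theta}\sup_{\cP_\theta}\Prob\Bigl(\norm{\Vh^{\mathrm{ad}}-\V}_2>Cu_n\,n^{-1/s(\theta)}\Bigr)\le\frac1n.
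\end{equation}
\item In (ii) one may take $u_n=1$ if $\gamma=0$, or if $\Theta$ is a chain in the coordinatewise order. If $\Theta$ is finite, one may take $u_n=1$ provided that $1/n$ in \eqref{eq:upper} is replaced by a fixed $\alpha\in(0,1)$, on which $C_0$ and $C$ then depend.
\end{enumerate}
\end{theorem}

Taking $s$ constant shows that, at a fixed error probability $\alpha<1/4$, the minimax rate over a finite union of classes is that of its hardest pair. This holds even when three different classes are the worst in $q$, in $\nu$ and in $\beta$.

\subsection{Discussion of means}

Say that \emph{adaptation is free} on $\Theta$ if one estimator has error $O_p(n^{-1/S^*(\theta)})$ uniformly over $\theta\in\Theta$ and $\cP_\theta$.

\begin{corollary}[When adaptation is free]\label{cor:free}
Let $n\le p\le n^A$ and $q_*>0$. All sets $\Theta$ below are regular.
\begin{enumerate}[label=(\roman*)]
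\item Adaptation is free on every chain. If $\Sm\ge\Se$ throughout $\Theta$, it is free only if $\Theta$ is a chain.
\item If $\gamma=0$ and the mean is constant, adaptation to $(q,\nu)$ is free.
\item Let $\gamma=0$ and let $\beta\in[1/2,1]$ be known. The minimax rate equals the constant-mean rate for all $q\ge q_*$ and $\nu>0$ if and only if
\[
q_*\ge\frac1{4\beta-1}.
\]
Adaptation is free on every $\Theta\subset[q_*,\infty)\times(0,\infty)\times\{\beta\}$ if and only if
\[
q_*\ge\frac2{4\beta-1}.
\]
\item If $\gamma=1$ and the mean is constant, then for every $q_*$ there are two classes with $q\ge q_*$ on which adaptation is not free.
\end{enumerate}
Every failure above costs a power of $n$.
\end{corollary}

By (i), any one exponent may be unknown at no cost. By (iii), checking that the mean term is negligible at the oracle tuning does not show that the mean is harmless when the tuning is chosen from the data.

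\section{Examples}\label{sec:examples}

Table~\ref{tab:rates} lists pairs of classes that share a minimax rate. The entries are exact consequences of Theorems~\ref{thm:minimax}--\ref{thm:adapt}; no simulation is involved. The last column refers to the smallest class of our family that contains both members of the pair.

\begin{table}[htbp]
\centering
\caption{Exponent $a$ in the minimax rate $n^{-a}$, for $n\le p\le n^A$.}
\label{tab:rates}
\begin{tabular}{cccccc}
\toprule
$\gamma$&$\theta$&$\theta'$&Each class&Union&$\cP_{\theta\wedge\theta'}$\\
\midrule
0&$(1,4,\infty)$&$(4,1,\infty)$&$4/13$&$4/13$&$1/4$\\
0&$(1,4,1/2)$&$(4,1,1/2)$&$4/13$&$1/4$&$1/4$\\
1&$(1,4,\infty)$&$(4,1,\infty)$&$2/7$&$1/4$&$1/5$\\
0&$(1,4,1/2)$&$(4,4,1/4)$&$4/13$&$2/11$&$2/11$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows differ only in the trend. It leaves both individual rates unchanged, but it removes the whole worst-case gain of data-driven tuning over tuning for $\theta\wedge\theta'$. In the third row the rate for the union lies strictly between the other two. The fourth row shows the conflict between unknown serial dependence and unknown smoothness of the mean.

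This last conflict is already present for $p=1$. Proposition~\ref{prop:direction} and Case 3 in the proof of Theorem~\ref{thm:pair} then apply with $k=1$ and with $1/\nu$ replaced by zero. The scalar classes $(q,\beta)=(1,1/2)$ and $(3,1/4)$ each have minimax rate $n^{-1/3}$, whereas their union has minimax rate $n^{-1/5}$.

\section{Conclusion}\label{sec:conclusion}

For Gaussian series of polynomially growing dimension, we have determined how far the tapering rate of \citet{liu2026} can be improved when the regularity is known, and which rates remain available when it is not. The limit on data-driven tuning is set by pairs of classes, and it can be polynomially worse than the oracle rate.

The lower bounds extend to any larger class of models. The adaptive upper bound uses Gaussianity to separate frequency bands, and its threshold depends on $M$. We have not determined the exact lower-order factor for infinite $\Theta$ under entrywise decay, nor studied the selector numerically. Non-Gaussian noise and a diverging number of jumps also remain to be treated.

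\appendix
\section{Appendix: Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:minimax}}

The lower bound is Theorem~\ref{thm:pair} with $\theta'=\theta$, which is proved independently below. For the upper bound we establish three facts that will be used again.

\paragraph{Localization.}
We use the block representation of \citet{cai2010}. The matrix $\mathbf F_m$ with entries $(1-|r-r'|/m)_+$ is the average of the $m$ block-diagonal masks obtained by shifting a partition of the integers into intervals of length $m$. Hence $\norm{\mathbf F_m\circ\G}_2\le\norm{\G}_{[k]}$ for symmetric $\G$ and $m\le2k$. Since $\mathbf W_k=2\mathbf F_{2k}-\mathbf F_k$,
\begin{equation}\label{eq:taper}
\norm{\mathbf W_k\circ\G}_2\le3\norm{\G}_{[k]}.
\end{equation}
If $\G\in\mathcal B(\nu,M')$, bounding the operator norm by the largest absolute row sum gives $\norm{\G-\mathbf W_k\circ\G}_2\le M'k^{-\nu}$. Therefore
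\begin{equation}\label{eq:local}
\norm{\G-\G'}_2\le3\norm{\G-\G'}_{[k]}+2M'k^{-\nu}\qquad\text{for }\G,\G'\in\mathcal B(\nu,M').
\end{equation}

\paragraph{Bias.}
Let $\delta=n^{-1/s}$, where $s$ is bounded and $s\ge\max\{\Sd(\theta),\Sm(\theta)\}$. Let $k=\lceil\delta^{-1/\nu}\rceil$ and $\delta^{-\lambda}\le\ell\le16\delta^{-\lambda}$. Then $k^\gamma\ell^{-q}\le2\delta$. For finite $\beta$,
\[
k\ell(\ell/n)^{2\beta}\le C\delta^{2\beta s-1/\nu-(1+2\beta)\lambda}\le C\delta.
\]
Thus
\begin{equation}\label{eq:bias}
b_\theta(k,\ell)\le C\delta,\qquad \ell/n\le16\delta^{s-\lambda}\le16\delta^2.
\end{equation}
In particular $\ell/n$ is polynomially small.

\paragraph{Error on blocks.}
Suppose also that $s\ge\Se(\theta)$, so that $k\ell/n\le C\delta^2$. Take a $1/4$-net of the unit sphere on each window of at most $2k$ coordinates. Only maximal windows are needed, so the nets have at most $p9^{2k}$ points in total. For symmetric $\G$, the value $\norm{\G}_{[k]}$ is at most twice the maximum of $|\bm v^\T\G\bm v|$ over these points. Apply Proposition~\ref{prop:direction} with $z=\log(n^2p9^{2k})$. Since $k\ge n^c$ and $p\le n^A$, we have $z\le Ck$. A union bound gives
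\begin{equation}\label{eq:block}
\Prob\bigl(\norm{\Vh(\ell)-\V}_{[k]}>C\delta\bigr)\le n^{-2}.
\end{equation}

Finally, \eqref{eq:taper} yields $\norm{\mathbf W_k\circ\Vh(\ell)-\V}_2\le3\norm{\Vh(\ell)-\V}_{[k]}+Mk^{-\nu}$. Taking $s=S^*(\theta)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pair}}

Write $S=S(\theta,\theta')$ and $\delta=n^{-1/S}$. If the maximum in \eqref{eq:S} is attained by one of its first two terms, let $\theta_0$ be the corresponding parameter. Otherwise let $\theta_0=\theta\wedge\theta'$. In this proof $q,\nu,\beta,\lambda$ refer to $\theta_0$. Set
\[
k=\lceil\delta^{-1/\nu}\rceil,\qquad\ell=\lceil\delta^{-\lambda}\rceil,\qquad\epsilon=c_0\delta,
\]
where $c_0\le1/4$ is a small constant. In either case $S>1/\nu$, so $k\le n\le p$.

\paragraph{A family of noise laws.}
Let $g(h)=(\ell-|h|)_+/\ell^2$ and $\kappa=g*g$. Then $0\le\kappa\le1/\ell$ and $\sum_h\kappa(h)=1$, and $\kappa(h)=0$ for $|h|\ge2\ell$. Let $\bm v$ have entries $\pm k^{-1/2}$ in its first $k$ coordinates and zeros elsewhere. For $a,b\in\{-1,0,1\}$, let $Q_{\bm v}(a,b)$ be the centered stationary Gaussian law with
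\[
\Gam_h=\I\,\1(h=0)+\epsilon\{a\1(h=0)+b\kappa(h)\}\bm v\bm v^\T,
\qquad\V=\I+\epsilon(a+b)\bm v\bm v^\T.
\]
The eigenvalues of $\sum_h\Gam_he^{-\mathrm ih\omega}$ lie in $[1/2,3/2]$, so this law exists. Also $\sum_h\norm{\Gam_h}_2\le3/2$. For small $c_0$ it has two further properties.

\begin{enumerate}[label=(P\arabic*)]
\item Assumption~\ref{ass:noise} holds with exponent $q$, and with every exponent if $b=0$. Indeed, $q\lambda=1+\gamma/\nu$ gives
\[
\sum_h|h|^q\norm{\Gam_h}_{(\gamma)}\le|b|\epsilon k^{-\gamma}(2\ell)^q\le4^qc_0|b|.
\]
\item Assumption~\ref{ass:band} holds with exponent $\nu$, and with every exponent if $a+b=0$. Indeed, the absolute row sum beyond distance $j$ vanishes for $j\ge k$. For $1\le j<k$ it is at most $|a+b|\epsilon\le|a+b|c_0j^{-\nu}$.
\end{enumerate}

For centered Gaussian vectors whose covariance eigenvalues lie in $[1/2,3/2]$, the Kullback--Leibler divergence is at most a constant times the squared Frobenius distance between the covariance matrices. For $n$ observations and $b\in\{0,1\}$, this gives
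\begin{equation}\label{eq:KL}
\mathrm{KL}\{Q_{\bm v}(a,b),Q_{\bm v}(a,b-1)\}\le C\epsilon^2n\sum_h\kappa(h)^2\le Cc_0^2\delta^{2+\lambda-S}.
\end{equation}

\paragraph{Case 1: $\theta_0\in\{\theta,\theta'\}$ and $S=\Se(\theta_0)$.}
By Hoeffding's inequality and greedy selection, there are at least $e^{k/8}/2$ vectors $\bm v$ as above with pairwise $|\bm v^\T\bm v'|\le1/2$. With zero mean, the laws $Q_{\bm v}(0,1)$ belong to $\cP_{\theta_0}$. Their targets are separated in operator norm by $\epsilon\{1-(\bm v^\T\bm v')^2\}^{1/2}>\epsilon/2$. By \eqref{eq:KL}, each has divergence at most $Cc_0^2k$ from standard white noise. Since $k\to\infty$, Fano's inequality shows that for small $c_0$ every estimator errs by at least $\epsilon/4$ with probability at least $1/2$ under one of them.

\paragraph{The pair used in the remaining cases.}
Now $\theta_0=\theta\wedge\theta'$. Name the parameters so that the third coordinate of $\theta'$ is $\beta$, and fix any $\bm v$ as above. Choose $a$ and $b$ by
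\[
b=\1(\text{the first coordinate of $\theta$ is }q),\qquad
a+b=\1(\text{the second coordinate of $\theta$ is }\nu).
\]
Put $Q=Q_{\bm v}(a,b)$ and $Q'=Q_{\bm v}(a,b-1)$. Exactly one of these laws has serial dependence, and the parameter paired with it ($\theta$ for $Q$, and $\theta'$ for $Q'$) has first coordinate $q$. Exactly one has a target different from $\I$, and the parameter paired with it has second coordinate $\nu$. By (P1) and (P2), $Q$ is a valid noise law for $\cP_\theta$ and $Q'$ is a valid noise law for $\cP_{\theta'}$.

The two targets differ by $\epsilon\bm v\bm v^\T$. It therefore suffices to choose admissible means, possibly at random, such that the two laws of the data are within total variation $1/2$. Le Cam's inequality then gives an error of at least $\epsilon/2$ with probability at least $1/4$.

\paragraph{Case 2: $S=\Sd(\theta_0)$.}
Take both means to be zero. By \eqref{eq:KL} the divergence is at most $Cc_0^2$, and Pinsker's inequality applies.

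\paragraph{Case 3: $S=\Sm(\theta_0)$.}
Here $\beta\le1$, since otherwise $\Sm=\lambda<\Sd$. Let $\xi$ be the convolution of $g$ with standard Gaussian white noise. Its autocovariance is $\kappa$, and
\[
\E\xi_t^2\le\ell^{-1},\qquad\E(\xi_t-\xi_{t-1})^2=2\ell^{-3}.
\]
Add the independent random mean $\bm\mu_t=\sqrt\epsilon\,\xi_t\bm v$ to noise with law $Q'$. The sum has exactly the law $Q$.

By Markov's inequality, with probability at least $0.9$,
\[
\sum_{t=1}^n\xi_t^2\le20n/\ell,\qquad\sum_{t=2}^n(\xi_t-\xi_{t-1})^2\le40n/\ell^3.
\]
On this event, for all $r$ and $1\le h<n$,
\[
\frac1n\sum_{t>h}\bigl(\mu^{(r)}_t-\mu^{(r)}_{t-h}\bigr)^2
\le\frac{80\epsilon}{k\ell}\min\Bigl(1,\frac h\ell\Bigr)^2
\le\frac{80\epsilon h^{2\beta}}{k\ell^{1+2\beta}}
\le80c_0\delta^{2\beta S}h^{2\beta}=80c_0\Bigl(\frac hn\Bigr)^{2\beta}.
\]
So Assumption~\ref{ass:mean} holds for small $c_0$. Conditioning $\xi$ on this event gives a mixture over $\cP_{\theta'}$ within total variation $0.1$ of $Q$. This proves the first assertion.

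For the second assertion, only Case 3 has a nonzero mean. Gaussian tail bounds give $\max_t\xi_t^2\le C\ell^{-1}\log n$ and $\max_t(\xi_t-\xi_{t-1})^2\le C\ell^{-3}\log n$ with probability at least $0.9$. With $\epsilon=c_0\delta/\log n$, the same calculation gives $(\mu_t^{(r)})^2\le Cc_0$ and $(\mu^{(r)}_t-\mu^{(r)}_{t-h})^2\le Cc_0(h/n)^{2\beta}$ for every $t$, $h$ and $r$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

If a pair violates \eqref{eq:criterion}, apply Theorem~\ref{thm:pair} to it. Any positive $\eta<1/\max\{s(\theta),s(\theta')\}-1/S(\theta,\theta')$ proves (i).

Now assume \eqref{eq:criterion}. Fix a model in $\cP_\theta$, and let $\theta_i$ represent the cell containing $\theta$. By the size of the cells and $p\le n^A$,
\begin{equation}\label{eq:cell}
\V\in\mathcal B(\nu_i,e^AM),\qquad\delta_i\le e\,n^{-1/s(\theta)},\qquad
b_\theta(k,\ell)\le e^2b_{\theta_i\wedge\theta_j}(k,\ell)
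\end{equation}
for all $j$, all $k$ and all $\ell\le n$.

\paragraph{The correct candidate is accurate.}
We have $s(\theta_i)\ge S^*(\theta_i)$, and rounding changes a matrix by at most $1/n$ in operator norm. By \eqref{eq:cell}, the argument for \eqref{eq:block} gives $\norm{\mathbf Y_i-\V}_{[k_{ii}]}\le C\delta_i$ with probability at least $1-n^{-2}$. Since $\V$ is feasible in Step 2, we have $\norm{\Vh_i-\V}_{[k_{ii}]}\le2\norm{\mathbf Y_i-\V}_{[k_{ii}]}$. On the same event, \eqref{eq:local} yields
\begin{equation}\label{eq:candidate}
\norm{\Vh_i-\V}_2\le C\delta_i.
\end{equation}

\paragraph{The correct candidate is accepted.}
Write $s_{ij}=\max\{s(\theta_i),s(\theta_j)\}$. By \eqref{eq:criterion}, the bounds \eqref{eq:bias} apply to the parameter $\theta_i\wedge\theta_j$ with $s=s_{ij}$. Together with \eqref{eq:cell}, they give
\begin{equation}\label{eq:pairbias}
b_\theta(k_{ij},\ell_{ij})\le C\delta_{ij},\qquad
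\ell_{ij}/n\le16\,\delta_{ij}^{\,2+s_{ij}-\Sd(\theta_i\wedge\theta_j)}\le16\delta_{ij}^2.
\end{equation}
Every bandwidth used by the procedure satisfies $\ell/n\le16n^{-2/\sup s}$.

Take the coupling of Proposition~\ref{prop:split}, independent of $U$. Let $\bm v^{\mathrm{tr}}_{ij}$ be the directions that Steps 2 and 3 produce from the matrices $\Vh^{\mathrm{tr}}(\ell_j)$ and the same $U$. Two numbers $y,y'$ are rounded differently with probability at most $np|y-y'|$. There are at most $Np^2$ entries to round, and $L$ in Proposition~\ref{prop:split} is arbitrary. A union bound and Markov's inequality therefore show that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:coupled}
\bm v_{ij}=\bm v_{ij}^{\mathrm{tr}}\quad\text{and}\quad
\norm{\Vh(\ell_{ij})-\Vh^{\mathrm{va}}(\ell_{ij})}_2\le1/n\qquad\text{for all }j.
\end{equation}

The vectors $\bm v_{ij}^{\mathrm{tr}}$ are independent of $\bm Z^{\mathrm{va}}$. We may thus apply Proposition~\ref{prop:direction} to $\Vh^{\mathrm{va}}(\ell_{ij})$ conditionally on them. By \eqref{eq:pairbias} and \eqref{eq:coupled}, with probability at least $1-n^{-2}-Ne^{-z}$,
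\begin{equation}\label{eq:validation}
\bigl|\bm v_{ij}^\T\{\Vh(\ell_{ij})-\V\}\bm v_{ij}\bigr|
\le C\Bigl\{\delta_{ij}+\sqrt{z\ell_{ij}/n}+z\ell_{ij}/n\Bigr\}\qquad\text{for all }j.
\end{equation}

For (ii), take $z=2\log n$. Since $\delta_{ij}$ is polynomially small, the right side of \eqref{eq:validation} is at most $C\delta_{ij}\sqrt{\log n}$.

For (iii), suppose first that $\gamma=0$ or that $\Theta$ is a chain. Then $\lambda(\theta_i\wedge\theta_j)$ equals $\lambda(\theta_i)$ or $\lambda(\theta_j)$, so $s_{ij}\ge\Sd(\theta_i\wedge\theta_j)+1/\bar c$. By \eqref{eq:pairbias}, the right side is at most $C\delta_{ij}$ for the same $z$. If $\Theta$ is finite, take $z=1+\log(N/\alpha)$ instead, which gives the bound $C_\alpha\delta_{ij}$.

In every case, \eqref{eq:candidate} and \eqref{eq:validation} hold together with the stated probability. They imply \eqref{eq:accept} when $C_0$ is large enough.

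\paragraph{The selected candidate is accurate.}
On this event let $j$ be the selected index. Since $i$ is accepted, $\delta_j\le\delta_i$, and so $\delta_{ij}=\delta_i$. Both indices satisfy \eqref{eq:accept} with the same direction and the same validation pilot. Hence
\[
\norm{\Vh_i-\Vh_j}_{[k_{ij}]}=|\bm v_{ij}^\T(\Vh_i-\Vh_j)\bm v_{ij}|\le2C_0u_n\delta_i.
\]
Both candidates belong to $\mathcal B(\min(\nu_i,\nu_j),e^AM)$, so \eqref{eq:local} gives $\norm{\Vh_i-\Vh_j}_2\le Cu_n\delta_i$. Combining this with \eqref{eq:candidate} and \eqref{eq:cell} proves (ii) and (iii). \qed

\subsection{Proof of Corollary \ref{cor:free}}

We check \eqref{eq:criterion} for $s=S^*$. Every positive assertion concerns a chain or $\gamma=0$, so Theorem~\ref{thm:adapt} applies with $u_n=1$. Write $x=1/q$ and $y=1/\nu$.

(i) On a chain, $\theta\wedge\theta'\in\{\theta,\theta'\}$, and \eqref{eq:criterion} holds. If $\Sm\ge\Se$ on $\Theta$, then $\beta$ is finite and $S^*=\Sm$ there. For finite $\beta$, the function $\Sm$ is strictly decreasing in each coordinate. Thus any incomparable pair violates \eqref{eq:criterion}.

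(ii) For $\gamma=0$ we always have $\Sd(\theta\wedge\theta')\le\max\{\Se(\theta),\Se(\theta')\}$. For a constant mean, also $\Sm<\Sd$.

(iii) Here
\[
2\beta(\Se-\Sm)=4\beta-1-x+(2\beta-1)y.
\]
This is nonnegative for all $y>0$ exactly when $x\le4\beta-1$, which proves the first equivalence.

Suppose that $q_*\ge2/(4\beta-1)$, and let $x,y$ refer to $\theta\wedge\theta'$. Then
\[
2\beta\Sm(\theta\wedge\theta')=(1+2x)+\{y+(2\beta-1)x\}\le2\beta\{2+\max(x,y)\}.
\]
Since $2+\max(x,y)\le\max\{\Se(\theta),\Se(\theta')\}$, the criterion holds.

Otherwise choose $x$ with $(4\beta-1)/2<x\le\min(1/q_*,4\beta-1)$. For $0<\tau<x$, take
\[
\theta=(1/x,1/\tau,\beta),\qquad\theta'=(1/\tau,1/x,\beta).
\]
Both have $S^*=2+x+\tau$, whereas $\Sm(\theta\wedge\theta')=x+(1+2x)/(2\beta)>2+x$. The criterion fails for small $\tau$.

(iv) Use the same pair with $x=1/q_*$ and $\beta=\infty$. Both have $S^*=2+x+\tau+x\tau$, whereas $\Sd(\theta\wedge\theta')=2+x+x^2$. Again the criterion fails for small $\tau$. \qed

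\section{Proofs for the difference-based pilot}

\subsection{Proof of Proposition \ref{prop:direction}}

Write $(\bm v^\T\mathbf D_t)_{t>n/2}=\bm m+\bm\zeta$, where $\bm m$ is the mean. Let $\mathbf B$ have entries $H^{-1}w_tw_{t'}K((t-t')/\ell)$. Then
\[
\bm v^\T\Vh(\ell)\bm v=\bm m^\T\mathbf B\bm m+2\bm m^\T\mathbf B\bm\zeta+\bm\zeta^\T\mathbf B\bm\zeta.
\]
Since $K$ is a Schwartz function, $\norm{\mathbf B}_2\le C\ell/n$ and $\norm{\mathbf B}_F^2\le C\ell/n$. Put $\sigma_h=\bm v^\T\Gam_h\bm v$. Assumption~\ref{ass:noise} and $\norm{\bm v}_1^2\le2k$ give
\[
\sum_h|\sigma_h|\le M,\qquad\sum_h|h|^q|\sigma_h|\le M(2k)^\gamma.
\]
In particular, the covariance matrix of $\bm\zeta$ has operator norm at most $4M$.

By Cauchy--Schwarz and Assumption~\ref{ass:mean}, $\norm{\bm m}_2^2\le2kMn(\ell/n)^{2\beta}$. The first term is therefore at most $Ck\ell(\ell/n)^{2\beta}$ in absolute value. The second term is Gaussian. With probability at least $1-e^{-z}/2$, its absolute value is at most
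\[
C\sqrt z\,\norm{\mathbf B}_2\norm{\bm m}_2\le C\norm{\mathbf B}_2\bigl(z+\norm{\bm m}_2^2\bigr).
\]
By the Hanson--Wright inequality \citep{rudelson2013}, with probability at least $1-e^{-z}/2$ the third term is within $C(\sqrt z\norm{\mathbf B}_F+z\norm{\mathbf B}_2)$ of its expectation.

It remains to compute this expectation. With $\rho_h=H^{-1}\sum_tw_tw_{t+h}$,
\[
\E\,\bm\zeta^\T\mathbf B\bm\zeta=\sum_h\rho_hK(h/\ell)(2\sigma_h-\sigma_{h-\ell}-\sigma_{h+\ell}).
\]
We have $|1-\rho_h|\le C|h|/n$, and $xK(x)$ is bounded. Replacing $\rho_h$ by one thus changes the sum by at most $C\ell/n$. After reindexing, the resulting sum is $\sum_h\Phi(h/\ell)\sigma_h$, where
\[
\Phi(x)=2K(x)-K(x+1)-K(x-1)=\int\varphi(u)\cos(ux)\,du.
\]
The vanishing moments of $\varphi$ give $|\Phi(x)-1|\le C\min(1,|x|^{\bar c})\le C|x|^q$. The sum therefore differs from $\bm v^\T\V\bm v=\sum_h\sigma_h$ by at most $Ck^\gamma\ell^{-q}$. Collecting the bounds proves the proposition. \qed

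\subsection{Proof of Proposition \ref{prop:split}}

The sets $\{\omega:3/4\le\ell|\omega|<3\}$, for $\ell=1,4,4^2,\ldots$, are disjoint subsets of $[-\pi,\pi]$. Let $\Omega$ be their union over $\ell\in\mathcal L^{\mathrm{tr}}$, and let $f$ be the spectral density matrix of the noise. Because $\Omega$ is symmetric, there are independent real centered stationary Gaussian processes $\bm Z^1,\ldots,\bm Z^4$ such that $\bm Z^1,\bm Z^3$ have spectral density $f\1_\Omega$ and $\bm Z^2,\bm Z^4$ have spectral density $f\1_{\Omega^c}$. Set
\[
\bm Z=\bm Z^1+\bm Z^2,\qquad\bm Z^{\mathrm{tr}}=\bm Z^1+\bm Z^4,\qquad\bm Z^{\mathrm{va}}=\bm Z^3+\bm Z^2.
\]
All three have the law of the noise, and the last two are independent.

Fix $\ell\in\mathcal L^\star$. Put $J_r(\omega)=H^{-1/2}\sum_tw_tD_t^{(r)}e^{-\mathrm it\omega}$, and define $J_r^\star$ in the same way from $\bm\mu_t+\bm Z_t^\star$. Then
\begin{equation}\label{eq:fourier}
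\Vh(\ell)_{rr'}=\int\psi(u)J_r(u/\ell)\overline{J_{r'}(u/\ell)}\,du,
\end{equation}
and likewise for $\Vh^\star(\ell)$. By Cauchy--Schwarz and Assumptions~\ref{ass:noise} and~\ref{ass:mean}, both $\E|J_r|^2$ and $\E|J_r^\star|^2$ are at most $Cn$.

The process $\bm Z-\bm Z^\star$ has a bounded spectral density that vanishes on $\{3/4\le\ell|\omega'|<3\}$. Let $1\le\ell|\omega|\le2$. Every $\omega'$ in the support of this density is at distance at least $1/(4\ell)$ from $\omega$ modulo $2\pi$. Since the $L$th differences of $w_t$ are $O(n^{-L})$, summing by parts $L$ times gives
\[
\Bigl|\sum_tw_te^{\mathrm it(\omega'-\omega)}\Bigr|\le C_Ln\bigl(n|1-e^{\mathrm i(\omega'-\omega)}|\bigr)^{-L}\le C_Ln(\ell/n)^L.
\]
The means cancel in $J_r-J_r^\star$, and differencing multiplies a spectral density by at most four. Hence $\E|J_r(\omega)-J_r^\star(\omega)|^2\le C_Ln(\ell/n)^{2L}$. Subtract the two versions of \eqref{eq:fourier} and apply Cauchy--Schwarz to
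\[
J_r\overline{J_{r'}}-J_r^\star\overline{J_{r'}^\star}=(J_r-J_r^\star)\overline{J_{r'}}+J_r^\star\,\overline{(J_{r'}-J_{r'}^\star)}.
\]
Since $\int|\psi|<\infty$, the bound $C_Ln(\ell/n)^L$ follows. \qed

\end{document}
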